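# Power Indices in Connectivity Games: Hardness from Grid Minors and Conditionally Tight Planar Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the vertex Connectivity Game (CG), agents own the servers of a network and are rewarded for connecting its primary servers. Bachrach, Porat and Rosenschein proved that computing the Banzhaf and Shapley power indices of a CG is #P-complete in general graphs and easy in trees. We study the boundary between these cases for classes of networks that are closed under taking subgraphs.

Our main result is a reduction that works inside any given graph with a large grid minor, using only deletions. The games it produces are planar, have maximum degree three, and have two primary vertices and no backbone vertices. Under the non-uniform Exponential Time Hypothesis (ETH), computing either index on the subgraphs of any $N$-vertex graph with a $k\times k$ grid minor requires circuits of size $2^{\Omega(k)}/N^{O(1)}$. For planar graphs this is tight up to the constant in the exponent and polynomial factors. Under the same hypothesis, a subgraph-closed class of planar graphs admits a polynomial algorithm if and only if its treewidth is $O(\log N)$, and an arbitrary subgraph-closed class admits a quasi-polynomial algorithm if and only if its treewidth is polylogarithmic.

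Without any hypothesis, we obtain a dichotomy for minor-closed classes and for classes defined by finitely many forbidden subgraphs. Both indices are computable in polynomial time if the treewidth is bounded, and are #P-complete otherwise.

## 1. Introduction

A communication network is often operated by many parties, none of which can provide service alone. Cooperative game theory offers ways to measure how much the service depends on each of them. The best known are the Banzhaf index and the Shapley value, which can be used to divide revenue or to rank servers for maintenance.

Bachrach, Porat and Rosenschein (2013) introduced the vertex Connectivity Game for this purpose. A coalition of server owners wins if its servers, together with some permanently available *backbone* servers, connect all the *primary* servers. They showed that both indices are #P-complete to compute, using networks with a large clique and an unbounded number of primary servers. They also gave an algorithm for trees, and left other restricted networks for future work.

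### 1.1 Key Questions And Results

Suppose an operator knows the topology of its network, and wants to compute power indices in whatever part of it is currently in service. A worst-case hardness result over all graphs leaves two questions open. Which topologies make the task hard? How much time does a particular topology require?

We call a CG *basic* if its graph is planar with maximum degree at most three, and it has exactly two primary vertices and no backbone vertices. Our lower bounds hold for basic CGs, and our algorithms apply to all CGs. Every result below holds for both indices, and $N$ denotes the number of vertices.

1. Under non-uniform ETH, for **every** graph with a $k\times k$ grid minor, computing the index on its subgraphs requires circuits of size $2^{\Omega(k)}/N^{O(1)}$ (Theorem 3). For every planar graph $G$, the complexity is therefore $2^{\Theta(\mathrm{tw}(G))}$ up to polynomial factors, where $\mathrm{tw}$ denotes treewidth.
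2. Under non-uniform ETH, a subgraph-closed planar class is tractable exactly when its treewidth is $O(\log N)$. An arbitrary subgraph-closed class has a quasi-polynomial algorithm exactly when its treewidth is polylogarithmic (Corollary 1).
3. The problem is #P-hard, under zero-error randomized reductions, on every subgraph-closed class in which graphs of large treewidth can be constructed in polynomial time (Theorem 2). For minor-closed classes, and for classes with finitely many forbidden subgraphs, deterministic reductions give a full dichotomy (Corollary 2).

The main obstacle is that a CG has no numerical parameters. A graph with a large grid minor contains a subdivision of any small planar graph of maximum degree three, but we do not control the lengths of the subdividing paths. These lengths matter: under the distribution defining the Banzhaf index, a path through $j$ agents is available with probability $2^{-j}$. A basic CG has no backbone vertices with which to shorten such a path.

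We therefore compute modulo $2^m-1$, where lengths matter only modulo $m$. In this ring we can simulate "probabilities" such as $2$, and use them to cancel unwanted configurations. For fixed $m$ all gadgets have constant size, which is what makes the exponential bound tight.

Section 2 gives the definitions and the results we cite. Section 3.1 presents the reduction, Section 3.2 derives the lower bounds, and Section 3.3 gives the algorithm and the dichotomies. Section 4 discusses earlier work, and Section 5 concludes.

## 2. Preliminaries

A monotone simple game has a set $I$ of $\nu$ agents and a family of *winning* coalitions that is closed under supersets. An agent $a$ is *critical* for $C\subseteq I\setminus\{a\}$ if $C$ loses and $C\cup\{a\}$ wins. Let $c_j(a)$ be the number of such coalitions $C$ of size $j$.

**Definition 1.** *The Banzhaf index and the Shapley value of $a$ are*
$$\beta_a=\frac1{2^{\nu-1}}\sum_j c_j(a),\qquad \phi_a=\sum_j\frac{j!\,(\nu-1-j)!}{\nu!}\,c_j(a).$$

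Let $\pi_a(p)=\sum_jc_j(a)p^j(1-p)^{\nu-1-j}$. This is the probability that $a$ is critical when the other agents join independently with probability $p$. The beta integral gives the formulas of Owen (1972):
$$\beta_a=\pi_a(1/2),\qquad \phi_a=\int_0^1\pi_a(p)\,dp.\tag{1}$$

### 2.1 Connectivity Games

**Definition 2** (Bachrach et al., 2013). *A CG is given by an undirected graph whose vertices are partitioned into primary vertices $V_p$, backbone vertices $V_b$ and standard vertices $V_s$. The agents are the standard vertices. A coalition $C\subseteq V_s$ wins if $V_p$ lies in one component of the subgraph induced by $C\cup V_p\cup V_b$.*

**Definition 3.** *CG-BANZHAF / CG-SHAPLEY: given a CG and an agent $a$, compute $\beta_a$ or $\phi_a$, respectively.*

We represent the answers by the integers $2^{\nu-1}\beta_a$ and $\nu!\,\phi_a$. Both functions are in #P (Bachrach et al., 2013, Lemma 1). When we restrict a problem to a graph class, an algorithm need only be correct on games whose graph is in the class.

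### 2.2 Grids, Treewidth And Layouts

A *model* of a graph $F$ in $G$ assigns disjoint connected subgraphs of $G$ to the vertices of $F$, so that adjacent vertices receive subgraphs joined by an edge. If a model exists, $F$ is a *minor* of $G$.

A graph is *subcubic* if its maximum degree is at most three. A model of a subcubic graph $F$ yields a subdivision of $F$ in $G$ in polynomial time: in each connected subgraph, keep a minimal tree joining its at most three attachment points.

Let $g(G)$ be the largest $k$ such that the $k\times k$ grid is a minor of $G$. We use two forms of the grid theorem.

- **(G1)** Every planar graph $G$ satisfies $\mathrm{tw}(G)=O(g(G))$ (Robertson, Seymour, & Thomas, 1994).
- **(G2)** There is a constant $\kappa$ such that, for $k\ge2$, every graph of treewidth at least $k^\kappa$ has a $k\times k$ grid minor. A randomized polynomial algorithm finds a model with high probability (Chekuri & Chuzhoy, 2016).

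A *$k$-layout* of a graph is a subdivision of it that is a subgraph of the $k\times k$ grid. We *magnify* a layout by a factor $b$ by scaling its coordinates by $b$ and adding a margin of width $b$. Each old grid vertex and grid edge then has a private square of side $\Omega(b)$. Hence we may simultaneously replace vertices and edges by planar gadgets that fit in such squares, with their outgoing edges in the correct cyclic order, and obtain an $O(bk)$-layout.

### 2.3 Formulas

A *formula of size $n$* is a CNF formula $\psi$ over $x_1,\dots,x_n$ with at most $n$ clauses, each having between one and three literals. Define
$$P_\psi(w_1,\dots,w_n)=\sum_{x\text{ satisfies }\psi}\ \prod_{i:\,x_i=0}w_i .$$
The value $P_\psi(1,\dots,1)$ is the number of satisfying assignments. Computing it is #P-hard (Valiant, 1979b), since adding unused variables only multiplies the count by a known power of two.

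**Definition 4.** *Non-uniform ETH is the hypothesis that, for some $\delta>0$ and all sufficiently large $n$, every Boolean circuit deciding the satisfiability of formulas of size $n$ has size at least $2^{\delta n}$.*

By the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001), dropping the bound on the number of clauses gives an equivalent hypothesis.

## 3. The Complexity Of Power Indices

We first show that a single Banzhaf index can encode $P_\psi$, in any network with a sufficiently large grid minor. We then derive hardness for classes of networks, and turn last to the tractable cases.

### 3.1 Simulating A Formula In A Given Network

Fix a formula $\psi$ of size $n$ and an odd prime $m$. Let $M=2^m-1$, and fix $w\in\mathbb Z_M^n$. All weights in this section lie in $\mathbb Z_M$. Since $2^m=1$ in this ring, a power of two depends only on its exponent modulo $m$. Every rational number whose denominator is a power of two, and in particular every Banzhaf index, has a residue in $\mathbb Z_M$.

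The constructions in Lemmas 1–7 all take deterministic polynomial time.

#### 3.1.1 From Formulas To Spin Systems

A *spin system* is a graph with a table $A_{uv}:\{0,1\}^2\to\mathbb Z_M$ on each edge. Its value is
$$\sum_\sigma\prod_{uv}A_{uv}(\sigma_u,\sigma_v),$$
where $\sigma$ assigns a spin in $\{0,1\}$ to each vertex. The *equality* table is the identity matrix, and the *trivial* table is the all-ones matrix.

**Lemma 1.** *There is a spin system of value $P_\psi(w)$ on a rectangular grid with sides $O(n)$, in which every horizontal table is equality or trivial, and every vertical table $A$ has $A(1,1)=0$.*

*Proof.* We temporarily allow vertex weights: a vertex of weight $\lambda$ contributes a factor $\lambda$ when its spin is $0$. The default weight is $1$.

Draw a horizontal line for each variable $x_i$, starting at a vertex of weight $w_i$. For each occurrence of $x_i$ in a clause, draw a column from a vertex on this line upward past the top line. The columns of a clause are adjacent, and meet in a clause vertex of weight $-1$.

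An edge entering a clause vertex has table value $0$ if the clause spin is $0$ and the other spin makes the literal true, and value $1$ otherwise. All other edges carry equality. Summing over a clause spin gives $1-1=0$ if all the literals are false, and $1$ otherwise.

Replace each crossing by vertices $L,R,U,D$, placed on its left, right, upper and lower arms, and a central vertex $C$. Add three auxiliary vertices, adjacent to $\{L,D,C\}$, $\{D,R,C\}$ and $\{L,U,C\}$ respectively. They lie in three different quadrants, so the gadget is planar. Give its nine edges the table $(-1)^{\sigma\sigma'}$.

Summing over an auxiliary spin gives $2$ if its neighbors have even sum, and $0$ otherwise. The gadget thus contributes a factor $8$ and forces
$$\sigma_C=\sigma_L\oplus\sigma_D,\qquad \sigma_R=\sigma_L,\qquad \sigma_U=\sigma_D .$$
With $\chi$ crossings, the value of the system is $8^\chi P_\psi(w)$.

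This graph is subcubic and has an $O(n)$-layout. After a constant magnification and the addition of bends, the route of every edge contains a vertical grid edge. Put the table on that grid edge, and put equality on the rest of the route. Give unused grid edges the trivial table and unused grid vertices weight $0$. The value is unchanged.

Now absorb each vertex weight into an incident vertical table. This does not affect its $(1,1)$ entry, which is $\pm1$ in every table we have used. For $d=\pm1$,
$$\begin{pmatrix}a&b\\c&d\end{pmatrix}=\begin{pmatrix}b&a-bcd\\d&0\end{pmatrix}\begin{pmatrix}cd&1\\1&0\end{pmatrix}.$$
Insert a new row, with trivial horizontal tables, between every two consecutive rows, and replace each vertical table by its two factors. Finally, multiply one vertical table by $8^{-\chi}$. □

#### 3.1.2 From Spin Systems To Paths

A *weighted network* is a graph with edge weights in $\mathbb Z_M$ and two distinguished vertices $s,t$ of degree one. The weight of a path is the product of its edge weights. We write $\mathrm{Path}(F)$ for the total weight of the simple $s$–$t$ paths in $F$.

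To *couple* two edges, subdivide each with $2m$ new vertices. Keep its old weight on its first piece, and give its other pieces weight $1$. Then join corresponding new vertices, in order, by *rungs* with weights
$$(y_1,\dots,y_{2m})=(1,-1,2,-2,\dots,2^{m-1},-2^{m-1}).$$
The new vertices form a ladder whose two *rails* lie along the old edges.

**Lemma 2.** *Let $F'$ be obtained from a weighted network $F$ by coupling some pairs of edges, with each edge in at most one pair. Then $\mathrm{Path}(F')$ is the total weight of those $s$–$t$ paths of $F$ that use both edges or neither edge of each pair.*

*Proof.* Four edges leave each ladder, two at each end. An $s$–$t$ path uses zero, two or four of them, and links these in pairs inside the ladder. Call this pairing the *pattern* at the ladder.

Fix the edges used outside all ladders, and fix all patterns. The choices inside different ladders are then independent, so it suffices to compute the total weight of each pattern. Let
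$$h(X)=\prod_{i=1}^{2m}(1+y_iX)=\prod_{j=0}^{m-1}(1-4^jX^2).$$

- A single path from one end of the ladder to the other crosses each gap between consecutive rungs exactly once. Given its starting point, it is determined by an arbitrary set of rungs, and the parity of this set determines its exit. The total weight is $(h(1)\pm h(-1))/2=0$.
- A single path that returns to the end where it entered uses exactly one rung. The total weight is $\sum_iy_i=0$.
- Two disjoint paths that each return to their own end use rungs $i<j$. The total weight is the coefficient of $X^2$ in $h$, namely
$$-\sum_{j=0}^{m-1}4^j=-M\cdot\frac{2^m+1}{3}.$$
This is $0$ in $\mathbb Z_M$, because $3$ divides $2^m+1$ for odd $m$.
- Two disjoint paths that both run from one end to the other must be the two rails, with weight $1$.

Only the empty pattern and the pair of rails survive, each with weight $1$. □

A *bundle* between $u$ and $v$ with weights $z_1,\dots,z_r$ consists of paths $uu_1\cdots u_r$ and $vv_1\cdots v_r$ with unit weights, together with rungs $u_iv_i$ of weight $z_i$. It contains exactly $r$ paths from $u$ to $v$, one through each rung.

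**Lemma 3.** *There is a subcubic weighted network $F$ with $\mathrm{Path}(F)=P_\psi(w)$, all of whose weights are powers of two. It has an $O(m^2n)$-layout with $s$ on the outer face.*

*Proof.* Take the spin system of Lemma 1. For each vertical edge, with table $A$ whose first argument is the upper spin, create a bundle with three horizontal rungs. From top to bottom their weights are $A(1,0)$, $A(0,0)$ and $A(0,1)$. The bundles between two consecutive rows of spins form a *layer*.

Join all bundles in series from $s$ to $t$ by edges of weight $1$. Traverse the first layer from left to right, the second from right to left, and so on. An $s$–$t$ path chooses one rung in each bundle. We read the top, middle and bottom rungs as the spin pairs $(1,0)$, $(0,0)$ and $(0,1)$.

Make the following couplings.

- For each spin with a bundle both above and below it, couple the bottom rung above it with the top rung below it.
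- For each horizontal equality edge, couple the two bottom rungs above its endpoints. In the top row, use instead the two top rungs below its endpoints.

A rung takes part in at most three couplings. We therefore first cut it into left, middle and right pieces, with its weight on one piece and weight $1$ on the others.

The paths that respect the couplings correspond bijectively to the spin assignments that satisfy the horizontal equalities and have no vertical pair $(1,1)$. The correspondence preserves weights, and all other assignments have weight zero. By Lemma 2, the path sum is $P_\psi(w)$.

Draw each coupling as a curve. Vertical couplings join facing middle pieces. Horizontal couplings join neighboring right and left pieces, and run between two consecutive columns. The edges joining different layers run outside all columns. Thus nothing crosses, $s$ is on the outer face, and the drawing fits in a grid of side $O(n)$. Magnifying by $O(m)$ lets us replace each curve by $2m$ parallel rungs.

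Finally, represent each edge weight by an integer in $\{1,\dots,M\}$. Replace the edge by a bundle whose weights are the at most $m$ powers of two in its binary expansion. This preserves the path sum and the degree bound, and costs a further magnification by $O(m)$. □

#### 3.1.3 From Paths To Reliability

We now treat weights as formal probabilities. Give every vertex other than $s,t$ weight $1/2$. A *configuration* declares each of these vertices, and each edge, to be alive or dead. An element of weight $x$ contributes $x$ if alive and $1-x$ if dead, and the *mass* of the configuration is the product of these contributions.

Let $\mathrm{Rel}(F)$ be the total mass of the configurations that contain an alive $s$–$t$ path. As with probabilities, masses multiply over disjoint sets of elements, and the configurations of any set of elements have total mass $1$.

**Lemma 4.** *There is a subcubic weighted network $F'$ with $\mathrm{Rel}(F')=P_\psi(w)$, all of whose weights are powers of two. It has an $O(m^2n)$-layout with $s$ on the outer face.*

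*Proof.* Take $F$ from Lemma 3, and attach a pendant edge of weight $1$ to each vertex of degree two. This preserves $\mathrm{Path}(F)$ and makes every degree one or three.

To obtain $F'$, multiply the weight of each edge by $2$ for each of its endpoints of degree three. Then replace each vertex of degree three by a triangle $v_1v_2v_3$, with one old edge at each corner. Give $v_1v_2$ weight $1$, and give the other two sides weight $2$. This needs only a constant magnification.

Call two corners *joined* if they are alive and connected within their triangle. All three corners are joined when they are all alive and at least two sides are alive. This event has mass
$$\tfrac18\,(1\cdot2+1\cdot2+2\cdot2-2\cdot1\cdot2\cdot2)=0 .$$
The event that $v_1,v_2$ are joined has mass $1/4$. The event that $v_1,v_3$ are joined has mass
$$\tfrac14\bigl(2+(1-2)\cdot1\cdot\tfrac12\cdot2\bigr)=\tfrac14,$$
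and the same holds for $v_2,v_3$.

Whether $s$ reaches $t$ depends on a triangle only through which of its corners are joined. We may therefore discard all configurations in which some triangle has three joined corners.

In a remaining configuration, call an $s$–$t$ path of $F$ *open* if its edges are alive and, at each of its inner vertices, the two corners it uses are joined. Then $s$ reaches $t$ exactly when some path is open. At most one path is open, since two open paths would join all three corners at the vertex where they first diverge.

Hence $\mathrm{Rel}(F')$ is the sum, over all paths, of the mass of the event that the path is open. A path with $j$ inner vertices contributes its weight in $F$, multiplied by $4^j$ from the rescaled edges and by $4^{-j}$ from the triangles. So $\mathrm{Rel}(F')=\mathrm{Path}(F)$. □

#### 3.1.4 Removing The Weights

Suppose a subgraph $D$ meets the rest of a network only in two vertices $u,v$, and none of its other vertices is $s$ or $t$. Its *transmission* is the total mass of those configurations of its edges and its other vertices that connect $u$ to $v$. Replacing $D$ by a single edge of this weight preserves $\mathrm{Rel}$.

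We regard an unweighted graph as having edge weights $1$. A path with $\ell$ edges then has transmission $2^{1-\ell}$.

Let $B$ be the graph consisting of

- two paths $a_1a_2a_3$ and $b_1b_2b_3$,
- three edges $a_ib_i$, and
- two further vertices $u,v$, with edges $ua_1,\ ua_3,\ vb_1,\ vb_3$.

This is the cube with the edge $uv$ deleted, so it has a plane drawing with $u$ and $v$ on the outer face.

**Lemma 5.** *Every subdivision of $B$ has two subgraphs whose transmissions between $u$ and $v$ are $2^\alpha$ and $2^{\alpha'}$, with $\alpha\not\equiv\alpha'\pmod m$.*

*Proof.* Let $\ell(\cdot)$ denote length in the subdivision, taken modulo $m$. If two $u$–$v$ paths have different lengths, they are the required subgraphs. So assume that all $u$–$v$ paths have the same length.

Let $Q=ua_1b_1v$ and $Q'=ua_3a_2b_2b_3v$. Each edge $e\in\{a_1a_2,b_1b_2\}$ joins an inner vertex of $Q$ to an inner vertex of $Q'$. The two paths that switch between $Q$ and $Q'$ along $e$ have total length $\ell(Q)+\ell(Q')+2\ell(e)$. Since $m$ is odd, $\ell(e)=0$. By symmetry, $\ell(a_2a_3)=\ell(b_2b_3)=0$.

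Next consider the paths that start with $ua_1$ and end with $b_3v$. Such a path can use any single edge $a_ib_i$, and the path $ua_1b_1b_2a_2a_3b_3v$ uses all three. Thus the three lengths $\ell(a_ib_i)$ have a common value $r$ with $r=3r$, and so $r=0$.

Let $D$ be the path $ua_1a_2b_2b_3v$. Let $D'$ be the whole subdivision without the subdivided edges $ua_3$ and $vb_1$. These subgraphs differ only between $a_1$ and $b_3$, so we compare their transmissions there.

In $D$ this part is a path of length $0$, with transmission $2$. In $D'$ it consists of the five paths
$$a_1a_2,\quad a_1b_1b_2,\quad a_2b_2,\quad a_2a_3b_3,\quad b_2b_3,$$
each with transmission $x=2$. If exactly one of $a_2,b_2$ is alive, the connection has mass $x^2=4$. If both are alive, conditioning on the path $a_2b_2$ gives
$$x(2x-x^2)^2+(1-x)(2x^2-x^4)=8 .$$
The transmission of this part is therefore $\frac12\cdot4+\frac14\cdot8=4$. So the transmission of $D'$ is twice that of $D$, which is a power of two. □

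For an unweighted graph $H$ containing $s$ and $t$, let $r_H(p)$ be the probability that $s$ and $t$ are connected when every other vertex survives independently with probability $p$. The residue of $r_H(1/2)$ in $\mathbb Z_M$ is $\mathrm{Rel}(H)$.

**Lemma 6.** *There is an unweighted subcubic graph $K$, with vertices $s,t$ of degree one, such that every subdivision of $K$ has a subgraph $H$ with*
$$r_H(1/2)\equiv P_\psi(w)\pmod M .$$
*The graph $K$ has an $O(m^3n)$-layout with $s$ on the outer face.*

*Proof.* Take $F'$ from Lemma 4. Replace each edge by a chain of $m-1$ copies of $B$, linked to one another and to the old endpoints by new edges at their vertices $u$ and $v$. The result $K$ is subcubic, and a magnification by $O(m)$ gives its layout.

Consider one chain in a subdivision of $K$. Keep all its linking paths, and in each copy of $B$ keep one of the two subgraphs of Lemma 5. The transmission of the chain is a power of two. Its exponent is a constant plus the sum of the $m-1$ chosen exponents.

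Since $m$ is prime, no nonempty proper subset of $\mathbb Z_m$ is invariant under a nonzero translation. Each copy of $B$ therefore enlarges the set of attainable exponents, unless this set is already $\mathbb Z_m$. After $m-1$ copies every exponent is attainable, and dynamic programming finds suitable choices.

Give each chain the weight of the edge it replaced. The resulting graph $H$ has $\mathrm{Rel}(H)=\mathrm{Rel}(F')$. □

#### 3.1.5 From Reliability To Power Indices

To handle the Shapley value we need a long path attached to $s$. It must be longer than the subdivision of $K$, whose size we do not control.

**Lemma 7.** *There is an absolute constant $c$ with the following property. Given a model of the $k\times k$ grid in a graph $G$, where $k\ge cm^3n$, we can find in $G$ a subdivision $K^*$ of $K$ and a path that starts at $s$, otherwise avoids $K^*$, and has at least $|V(K^*)|$ edges.*

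*Proof.* Magnify the layout of $K$ by a constant, and prolong the edge at $s$ through the outer face. This gives an $\ell$-layout with $\ell=O(m^3n)$ odd and with $s$ at the bottom right corner $(\ell,\ell)$.

Let $W_\ell$ be obtained from the $\ell\times\ell$ grid by splitting each vertex $z$ into an edge $z^-z^+$. The edges from above and from the left end at $z^-$, and the others end at $z^+$. The graph $W_\ell$ is subcubic and has an $O(\ell)$-layout.

The layout of $K$ lifts to a subdivision of $K$ in $W_\ell$. We use the same grid edges, and add $z^-z^+$ whenever both halves of $z$ are used; this gives a subdivision because $K$ is subcubic. We extend the edge at $s$ so that $s=(\ell,\ell)^+$.

We claim that two paths from $(1,1)^-$ to $(\ell,\ell)^+$ cover all edges of $W_\ell$. Lift the path that snakes through the grid row by row, and the path that snakes through it column by column. Together they cover all grid edges. Each non-corner vertex $z$ is passed straight through by one of them, which covers $z^-z^+$. Both paths use the splitting edges at the four corners.

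Take three copies of $W_\ell$ in a cyclic order, and join $(\ell,\ell)^+$ in each copy to $(1,1)^-$ in the next. This graph is subcubic and has an $O(\ell)$-layout. For large enough $c$ we can therefore find a subdivision of it in $G$.

Number the subdivided copies cyclically so that their edge counts satisfy $e_1\le e_2$ and $e_1\le e_3$. Place $K^*$ in the first copy, so that $|V(K^*)|\le e_1+1$. From $s$, pass through the second and third copies, taking the longer of the two covering paths in each. This path has at least $2+e_2/2+e_3/2\ge e_1+2$ edges. □

**Theorem 1.** *There is a deterministic polynomial algorithm with the following behavior. Its input is a formula $\psi$ of size $n$, an odd prime $m$, a vector $w\in\mathbb Z_{2^m-1}^n$, and an $N$-vertex graph $G$ with a model of the $k\times k$ grid, where $k\ge cm^3n$. It outputs a basic CG on a subgraph of $G$, and an agent $s$, such that*
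$$\beta_s\equiv P_\psi(w)\pmod{2^m-1}.$$
*Moreover, $\beta_s$ can be computed in polynomial time using at most $N$ queries to CG-SHAPLEY, each for a basic CG on a subgraph of $G$.*

*Proof.* Lemma 7 gives $K^*$ and a path $s=z_0,z_1,z_2,\dots$ in $G$. Lemma 6 gives $H\subseteq K^*$. Let $d=|V(H)|-2$, and write $r_H(p)=\sum_{i=0}^d\rho_ip^i$.

For $0\le j\le d$, let $\Gamma_j$ be the CG on the union of $H$ and the path $z_0\cdots z_{j+1}$. Its primary vertices are $z_{j+1}$ and $t$, and all its other vertices are standard. This game is basic.

The agent $s$ is critical for $C$ exactly when $C$ contains $z_1,\dots,z_j$ and connects $s$ to $t$ in $H$. So $\pi_s(p)=p^jr_H(p)$. By (1), the Banzhaf index of $s$ in $\Gamma_0$ is $r_H(1/2)$, which proves the first claim.

Also by (1), the Shapley value of $s$ in $\Gamma_j$ is
$$\sum_{i=0}^d\frac{\rho_i}{i+j+1}.$$
The matrix of these $d+1$ equations is the Hilbert matrix, which is nonsingular. Solving the system over $\mathbb Q$ gives the coefficients $\rho_i$, and hence $r_H(1/2)$. □

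### 3.2 Hardness In Restricted Networks

We apply Theorem 1 in two ways. A large $m$ recovers an exact count, while a constant $m$ makes the side of the grid linear in $n$.

Following Amarilli and Monet (2022), we call a class *treewidth-constructible* if some polynomial algorithm, given $k$ in unary, outputs a member of treewidth at least $k$.

**Theorem 2.** *Let $\mathcal G$ be subgraph-closed and treewidth-constructible. Then CG-BANZHAF and CG-SHAPLEY, restricted to basic CGs in $\mathcal G$, are #P-hard under zero-error randomized Turing reductions. The reductions are deterministic if a member of $\mathcal G$, together with a model of the $k\times k$ grid in it, can be constructed in time $k^{O(1)}$.*

*Proof.* Given a formula of size $n\ge2$, choose a prime $m$ with $n<m\le2n$, and let $k=\lceil cm^3n\rceil$. Construct $G\in\mathcal G$ of treewidth at least $k^\kappa$, and find a grid model using (G2). A model can be verified, so this step has zero error. Under the additional assumption, $G$ and the model are constructed directly.

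Apply Theorem 1 with $w=(1,\dots,1)$. All queried graphs lie in $\mathcal G$. The number of satisfying assignments is at most $2^n<2^m-1$, so its residue determines it. □

The next result needs no constructibility assumption, as it concerns a single graph. A circuit *solves CG-BANZHAF on $G$* if it returns the correct answer whenever it is given a basic CG on a subgraph of $G$ and an agent. We define the same notion for CG-SHAPLEY. Circuit size includes the input gates.

**Theorem 3.** *Assume non-uniform ETH. There are constants $\gamma,b>0$ such that, for every graph $G$ with $N\ge2$ vertices, every circuit solving CG-BANZHAF or CG-SHAPLEY on $G$ has size at least $2^{\gamma g(G)}/N^b$.*

*Proof.* Let $\delta$ be as in Definition 4. Fix an odd prime $m$ with $1-1/m\ge2^{-\delta/4}$, and a prime divisor $q$ of $2^m-1$. The order of $2$ modulo $q$ is $m$, so $q>m$. Let
$$n=\left\lfloor\frac{g(G)}{cm^3}\right\rfloor,\qquad\gamma=\frac{\delta}{2cm^3}.$$
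We may assume that $n$ is large, since bounded values of $g(G)$ are covered by increasing $b$.

Let $\psi$ be a formula of size $n$. If $\psi$ is unsatisfiable, then $P_\psi=0$. Otherwise $P_\psi$ is a nonzero multilinear polynomial over $\mathbb F_q$, since distinct assignments give distinct monomials. By induction on $n$, such a polynomial is nonzero at a uniformly random point with probability at least $(1-1/q)^n\ge2^{-\delta n/4}$.

There are $2^{O(n\log n)}$ formulas of size $n$. By a union bound, there is a list of $O(2^{\delta n/4}n\log n)$ points such that $P_\psi$ is nonzero modulo $q$ at one of them for every satisfiable $\psi$.

Suppose a circuit of size $S$ solves one of the two problems on $G$. Hard-wire the list, the graph $G$ and a model of its largest grid minor. For each point $w$ on the list, use Theorem 1 to compute $P_\psi(w)$ modulo $q$, answering the queries with copies of the circuit. This decides satisfiability with a circuit of size $2^{\delta n/4}N^{O(1)}S$. Hence
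$$S\ge2^{3\delta n/4}/N^{O(1)}\ge2^{\gamma g(G)}/N^{O(1)},$$
where the implied constants do not depend on $G$. □

The Banzhaf index used in these proofs is $r_H(1/2)$. Theorems 2 and 3 therefore also hold for two-terminal network reliability when every non-terminal vertex fails with probability $1/2$.

### 3.3 Computing Power Indices In CGs Of Small Treewidth

The matching upper bound is a standard dynamic program, which we include for completeness.

A *branch decomposition* recursively splits the edge set into two parts until single edges remain. The *boundary* $X(A)$ of a part $A$ is the set of vertices incident both with $A$ and with its complement. The *width* is the largest size of a boundary. We use two known facts.

- A branch decomposition of width $O(\mathrm{tw}(G))$ can be found in time $2^{O(\mathrm{tw}(G))}N^{O(1)}$ (Robertson & Seymour, 1995).
- A connected, bridgeless, loopless multigraph drawn on the sphere has a branch decomposition of minimum width in which each proper part $A$ lies in a closed disc with $X(A)$ on its rim. It can be found in polynomial time (Seymour & Thomas, 1994; Dorn, Penninkx, Bodlaender, & Fomin, 2010; see Marx & Pilipczuk, 2015, Theorem 4.13).

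**Theorem 4.** *In any CG on an $N$-vertex graph of treewidth at most $\omega$, where $\omega\ge2$, both indices can be computed in time $2^{O(\omega\log\omega)}N^{O(1)}$. If the graph is planar, they can be computed in time $2^{O(\omega)}N^{O(1)}$.*

*Proof.* By monotonicity, $c_j(a)$ is the number of winning coalitions of size $j$ when $a$ is made a backbone vertex, minus that number when $a$ is deleted. So it suffices to count winning coalitions by size.

This is trivial unless there are at least two primary vertices and they all lie in one component. Agents in other components contribute only binomial factors, so we assume that the graph is connected. Doubling every edge makes it bridgeless without changing the game or the treewidth. Take a branch decomposition of width $O(\omega)$ as above.

Fix a part $A$ and a choice of standard vertices among the vertices incident with $A$. Call a vertex incident with $A$ *usable* if it is chosen, primary or backbone. Consider the components formed by the usable vertices and the edges of $A$. The *state* of the choice records:

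1. the usable vertices of $X(A)$, and their partition into components;
2. which of these components contain a primary vertex;
3. the number of components that contain a primary vertex and avoid $X(A)$;
4. the number of chosen vertices outside $X(A)$.

We count the choices with each state, which is immediate for a single edge.

Suppose $A$ splits into $A_1$ and $A_2$. The vertices incident with both parts are exactly those of $X(A_1)\cap X(A_2)$, and $X(A)\subseteq X(A_1)\cup X(A_2)$. A choice for $A$ is thus a pair of choices that agree on this intersection. Its state is determined by their states, by merging components that share a vertex. We multiply and add the counts over all compatible pairs of states. For the whole edge set, a choice wins exactly when the number in item 3 is one.

There are $2^{O(\omega\log\omega)}N^2$ states. In the planar case, disjoint connected subgraphs in a disc induce a non-crossing partition of the vertices on its rim. A set of $j$ points has at most $4^j$ such partitions, so only $2^{O(\omega)}N^2$ states occur. All counts have $O(N)$ bits. □

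Assume non-uniform ETH. By (G1) and Theorems 3 and 4, the smallest circuit solving either problem on a planar graph $G$ has size between
$$2^{\Omega(\mathrm{tw}(G))}/N^{O(1)}\qquad\text{and}\qquad2^{O(\mathrm{tw}(G))}N^{O(1)}.$$
To state the consequences for a class $\mathcal G$, let $\tau(N)$ be the largest treewidth of a member with at most $N$ vertices.

**Corollary 1.** *Assume non-uniform ETH, and let $\mathcal G$ be subgraph-closed. The following hold for each of CG-BANZHAF and CG-SHAPLEY on $\mathcal G$, with or without the restriction to basic CGs.*

1. *If all members of $\mathcal G$ are planar, the problem has a polynomial algorithm if and only if $\tau(N)=O(\log N)$.*
2. *In general, the problem has a quasi-polynomial algorithm if and only if $\tau(N)=(\log N)^{O(1)}$.*

*Proof.* Theorem 4 gives the algorithms. Conversely, suppose an algorithm takes time $T(N)$ on basic CGs in $\mathcal G$ with at most $N$ vertices. For each $N$-vertex graph $G\in\mathcal G$, it yields a circuit of size $(N\,T(N))^{O(1)}$ solving the problem on $G$. By Theorem 3, $g(G)=O(\log N+\log T(N))$. Now apply (G1) for the first claim and (G2) for the second. □

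**Corollary 2.** *Let $\mathcal G$ be minor-closed, or defined by finitely many forbidden subgraphs. If $\mathcal G$ has bounded treewidth, both indices are computable in polynomial time on $\mathcal G$. Otherwise both problems are #P-complete under deterministic Turing reductions, even for basic CGs in $\mathcal G$.*

*Proof.* The first case follows from Theorem 4. In the second case, (G2) shows that $\mathcal G$ contains a subdivision of every planar subcubic graph.

If $\mathcal G$ is minor-closed, it therefore contains every graph $W_k$ from Lemma 7.

Suppose instead that $\mathcal G$ is defined by forbidden subgraphs with at most $h$ vertices each. Replace each edge of $W_k$ by a path of length $h$. Any subgraph of the result with at most $h$ vertices is a subcubic forest with at most one vertex of degree three per component. Such a forest is contained in each of its subdivisions, so it belongs to $\mathcal G$ and is not forbidden. Thus this subdivision of $W_k$ belongs to $\mathcal G$.

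In both situations we have a member of size $O(k^2)$ with an explicit model of the $k\times k$ grid, and Theorem 2 applies. □

## 4. Related Work

We discuss power indices in network games in Section 4.1, and reliability and treewidth lower bounds in Section 4.2.

### 4.1 Power Indices In Network Games

Our results strengthen Theorem 1 and Corollary 1 of Bachrach et al. (2013), and extend their algorithm for trees. Aziz, Lachish, Paterson and Savani (2009) studied a game in which the agents are edges that must span the network. They proved #P-completeness, and gave a Banzhaf algorithm for bounded treewidth.

Van der Zanden, Bodlaender and Hamers (2022) gave a $2^{O(\omega\log\omega)}N^{O(1)}$ Shapley algorithm for games in which the coalition itself must be connected. Theorem 4 uses the same method, together with the planar technique of Dorn et al. (2010), and we claim no new technique there.

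Khalil and Kimelfeld (2023) and Bienvenu, Figueira and Lafourcade (2024) proved hardness of Shapley values for path queries in databases. Recovering counts from the Shapley values of padded games goes back at least to Aziz et al. (2009). Bienvenu et al. pad with paths, as we do. The role of Lemma 7 is to find enough padding inside a prescribed graph.

### 4.2 Reliability And Lower Bounds From Treewidth

Valiant (1979b) proved that two-terminal reliability is #P-complete. Provan (1986) proved this for edge failures in planar graphs of maximum degree three. Husfeldt and Taslaman (2010) gave conditional exponential-time lower bounds for all-terminal reliability. In these results the reduction is free to design the graph.

The closest work on prescribed graph classes is that of Amarilli and Monet (2022). They proved that weighted counting of matchings and edge covers is #P-hard, under zero-error reductions, on every treewidth-constructible class. They compensate for subdivision lengths by choosing edge probabilities, and their paper leaves the unweighted case open. Chandrasekaran, Srebro and Harsha (2008) obtained conditional lower bounds from grid minors for graphical models with freely chosen potentials. Kreutzer and Tazari (2010) did so for monadic second-order model checking on subgraph-closed classes.

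We follow these works in embedding an instance through a grid minor. In our setting there are no weights or formulas to choose, and the lower bound is exponential in the side of the grid.

#### 4.2.1 Sources Of The Techniques

Several ingredients of the reduction are classical.

- Gadgets with cancelling weights, and the removal of weights by modular arithmetic and powers of two, come from work on the permanent (Valiant, 1979a; Ben-Dor & Halevi, 1993).
- Reducing path counting to reliability follows Valiant (1979b) and Provan (1986).
- Our coupling ladder plays the role of the exclusive-or lines of Garey, Johnson and Tarjan (1976). The crossover made of three parity constraints is folklore.
- Thomassen (1988) controlled path lengths modulo an integer in graphs of large treewidth. Lemma 5 goes beyond choosing paths, since it also applies when all available lengths are congruent.
- The forbidden-subgraph argument in Corollary 2 is standard; see Johnson et al. (2025).

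## 5. Conclusions

We have shown that the hardness of power indices in CGs is present among the subgraphs of every network with a large grid minor, already for two primary servers and no backbone. Under non-uniform ETH, this determines the exponential complexity for every planar topology, up to the constant in the exponent and polynomial factors. It also identifies logarithmic treewidth as the exact limit of polynomial solvability for subgraph-closed planar classes.

A gap remains for non-planar networks. Our lower bound is exponential in the side of the largest grid minor, which the grid theorem relates to treewidth only polynomially, and our upper bound has an extra logarithmic factor in the exponent.

It would also be interesting to classify classes that are closed only under vertex deletion. Treewidth cannot be the whole answer there, because CGs on complete graphs are trivial. Finally, our lower bounds concern exact values, and do not affect additive approximation by sampling.
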